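# On Learning Register Automata without Memorability Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study query learning of languages that are invariant to renaming their data values. For example, such a language treats $1,2,3,2$ and $7,5,9,5$ alike. Canonical register automata for these languages are learnable in polynomial time if the teacher answers membership and equivalence queries and also reveals which values must be remembered after a given prefix. We prove that this third oracle cannot be removed. Consider targets with $n$ locations and $k$ registers. For unordered data, $2^{O(k)}\mathrm{poly}(n)$ membership and equivalence queries suffice, and $2^{o(k)}\mathrm{poly}(n)$ queries do not, even with hypotheses of any polynomial size. For ordered data, proper learning takes $n^{k\pm O(1)}$ queries for each fixed $k$. If hypotheses may have $\gamma^k n$ locations, then $f(k)\,\mathrm{poly}(n)$ queries suffice for ordered data exactly when $\gamma\ge2$. These results are unconditional. Assuming pseudorandom functions in $\mathrm{NC}^1$, we also rule out polynomial-time learning with any efficiently evaluable hypotheses.

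## 1 Introduction

Traces of protocols and programs contain session identifiers, nonces and timestamps. The values themselves have no meaning: only their equalities, or their relative order, matter. Register automata model such traces, and they are inferred from black-box systems by membership and equivalence queries. For finite automata, Angluin [1] showed that these two queries give a polynomial-time learner. For register automata, the known general learners have exponential worst-case bounds [9, 14]. Zhou [19] gives a query bound of $n^{O(k)}/k^k$ for unordered data.

The natural candidate for a polynomial bound is the canonical model of Benedikt, Ley and Puppis [7], whose registers are always arranged in a prescribed order. It can be identified passively in polynomial time and data [5]. Balachander, Filiot, Gentilini and Tzevelekos [6] learn it actively in polynomial time, but their learner also asks *memorability queries*, which reveal the values that must be stored after a prefix (see also [13] for ordered data). A black-box system does not offer this oracle. This leaves open whether Angluin's two queries are enough.

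We show that they are not, and we determine the resulting query complexity for both unordered and ordered data. We know of no earlier published superpolynomial lower bound for these canonical models. Our hard targets never permute their registers. The hardness comes only from a secret choice of which values to forget.

## 2 Lower Bounds for Unordered Data

We begin with the languages, the automata and the learning model.

**Definition 2.1 (invariant language).** A word is a finite sequence over $\Sigma\times\mathbb Q$, where $\Sigma$ is a finite set of labels. We write $V(u)$ for the set of values in $u$. A *renaming* is a bijection of $\mathbb Q$, applied to each value of a word. A language $L$, identified with its indicator function, is *invariant* if $L(\pi w)=L(w)$ for all words $w$ and renamings $\pi$.

The *pattern* of a finite sequence of values records which entries are equal. Two sequences differ by a renaming exactly when they have the same pattern (cf. [18, Theorem 3.2]). All our lower bounds use a single label, which we omit.

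**Definition 2.2 (list automaton).** Let $R$ be a list of distinct values and $c$ a value. The *type* of $c$ over $R$ is its position in $R$, or "new" if it is absent. The list $R+c$ is obtained by removing $c$ if it is present and then appending $c$.

A *list automaton* with $k$ registers has finitely many locations, some of them accepting. Each location has an arity at most $k$, and the initial location has arity $0$. A configuration is a location together with a list $R$ whose length is that arity. On input $(\sigma,c)$, the location, the label $\sigma$ and the type of $c$ determine the next location and the positions of $R+c$ that are kept.

Thus the list $R(u)$ stored after $u$ is a subset of $V(u)$ arranged by last occurrence. We call this the *standard order* of $V(u)$. This is the register discipline of the canonical automata of [7].

**Definition 2.3 (query learning).** The learner is given bounds $k\le n$ on the registers and locations of a list automaton that recognizes $L$.

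- A *membership query* on $w$ returns $L(w)$.
- An *equivalence query* on a hypothesis $H$ returns a word on which $H$ and $L$ differ. If there is none, the learner has *succeeded*.
- A *memorability query* on $u$ returns its memorable values. A value $a\in V(u)$ is *memorable* if $L(uv)\ne L(u\,\pi v)$ for some word $v$ and some renaming $\pi$ that fixes $V(u)\setminus\{a\}$ pointwise.

Unless stated otherwise, only the first two queries are allowed. A learner is *proper* if its hypotheses are list automata within the bounds $n,k$.

Our lower bounds allow randomized learners and more general hypotheses. A hypothesis may be any *nominal automaton* [8], even a nondeterministic one. This means that renamings act on its states, with finitely many orbits, and preserve its initial states, accepting states and transitions. Its *size* is the number of orbits. For a list automaton, the states are the configurations and the size is the number of locations. For running times, we assume that writing such a hypothesis takes at least one step per orbit.

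Our first theorem shows that memorability queries are necessary.

**Theorem 2.4.** *For all integers $r,p\ge1$, there is a random list automaton with at most $66r^2p$ locations and $52r^2p$ registers, and a teacher that always returns shortest counterexamples, with the following property. Any learner whose hypotheses have size less than $2^{rp}$ succeeds within $T$ queries with probability at most $T\,4^{-r^2}$.*

With $p=1$ we have $n=\Theta(k)$, so polynomial-size hypotheses force $2^{\Omega(k)}$ queries. With $p=r$, every learner that writes nominal automata needs time $2^{\Omega(n^{2/3})}$.

A small example explains the construction. Suppose the stored list is
$$a_1,\ ?_1,\ a_2,\ ?_2,\ a_3,\ ?_3,$$
where the learner knows each $a_i$, and each $?_i$ is a secret one of two earlier inputs. The automaton reads two bits. It drops its first entry on a $1$ and its last entry on a $0$. It then demands the first and third remaining entries as a password. Equal bits give $a_1a_2$ or $a_2a_3$, while unequal bits give $?_1?_2$. To a learner who cannot guess the secrets, the automaton appears to compare the two bits, although its location remembers neither.

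We first record an adversary argument in the style of [3, 10, 11].

**Lemma 2.5.** *Let $L_h$ be a random language and $L_*$ a fixed language, called the decoy, with $\Pr_h[L_h(w)\ne L_*(w)]\le\delta$ for every $w$. Suppose that for each allowed hypothesis $H$ we have fixed a word $w_H$ with $H(w_H)\neq L_*(w_H)$. If the teacher returns $w_H$ whenever it is a counterexample, then a learner succeeds within $T$ queries with probability at most $T\delta$.*

*Proof.* Fix the learner's coins. Simulate $T$ queries, answering membership queries by $L_*$ and equivalence queries by $w_H$. This involves at most $T$ words, none of which depends on $h$. With probability at least $1-T\delta$, the languages $L_h$ and $L_*$ agree on all of them. In that case the real run equals the simulated run, in which no hypothesis is accepted. ∎

Next we generalize the example. Fix an integer $t\ge1$ and a nonzero matrix $\Lambda\in\mathbb F_2^{B\times m}$. Also fix a branching program $D$ of width $W$ that reads bits $y_1,\dots,y_m$ once, in this order. Let $\rho_b$ be the number of ones in row $b$ of $\Lambda$, and let $\Delta$ be the least Hamming weight of a nonzero vector $\Lambda y$. Set
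$$t_b=t+\lceil\rho_b/2\rceil,\qquad K=2m+3\sum_{b=1}^B t_b .$$
The secret $h$ consists of independent uniform bits $h_{b,i}$ for $b\le B$ and $i\le t_b$. A word belongs to $L_h$ when it consists of the following three parts.

1. **Load.** There are $K$ distinct values. The pairs $e_j,e'_j$ for $j\le m$ come first. They are followed by the triples $a_{b,i},a^0_{b,i},a^1_{b,i}$, in lexicographic order of $(b,i)$. Define
$$z_{b,2i-1}=a_{b,i},\qquad z_{b,2i}=a_{b,i}^{h_{b,i}}.$$
2. **Bits.** For $j=1,\dots,m$, the word continues with $e_je_j$, meaning $y_j=0$, or with $e_je'_j$, meaning $y_j=1$. We require $D(y)=1$.
3. **Password.** Let $o_b=\sum_j\Lambda_{bj}y_j$, computed over the integers. For $b=1,\dots,B$, the word continues with
$$z_{b,o_b+1},\ z_{b,o_b+3},\ \dots,\ z_{b,o_b+2t-1}.$$

If $\Lambda y=0$ over $\mathbb F_2$, then every $o_b$ is even, so the password does not depend on $h$. Let $L_*$ consist of the words of $L_h$ with $\Lambda y=0$. This language is the same for all $h$.

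**Lemma 2.6.** *Each $L_h$ is recognized by a list automaton with $K$ registers and at most $K+2mW+Bt+2$ locations. For every word $w$, we have $\Pr_h[L_h(w)\ne L_*(w)]\le2^{-t\Delta}$.*

*Proof.* We first describe the automaton. Every unexpected input leads to a rejecting sink.

Using $K$ locations, the automaton stores the load and checks that each value is new. On the last of these transitions it deletes every $a_{b,i}^{1-h_{b,i}}$. Its list now consists of the pairs $e_j,e'_j$ followed by $B$ *windows*, where window $b$ is $z_{b,1},\dots,z_{b,2t_b}$.

For bit $j$, it uses at most $2W$ locations to read two letters and update the state of $D$. On the second letter it deletes $e_j$ and $e_j'$. On the same transition, in each window $b$ with $\Lambda_{bj}=1$, it deletes the first entry if $y_j=1$ and the last entry if $y_j=0$. The window lengths after each step do not depend on $y$. Hence the positions to be tested and deleted do not depend on earlier bits, and these are legal transitions. After the last bit, the automaton enters the sink if $D(y)=0$.

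Window $b$ now consists of $2t_b-\rho_b\ge2t$ consecutive entries starting at $z_{b,o_b+1}$. The password entries therefore occupy positions that do not depend on $y$. The automaton checks and deletes them one at a time, using $Bt$ locations. The accepting location and the sink complete the count.

For the probability bound, the two languages can differ on $w$ only if $w$ has a well-formed load and well-formed bits with $\Lambda y\ne0$. Then at least $\Delta$ of the numbers $o_b$ are odd. For each such $b$, the password contains $t$ different entries $z_{b,2i}$. Since $a^0_{b,i}\ne a^1_{b,i}$, membership of $w$ in $L_h$ prescribes at least $t\Delta$ different bits of $h$. ∎

*Proof of Theorem 2.4.* Choose $C_0\in\mathbb F_2^{8r\times r}$ uniformly at random. For a fixed $x\ne0$, Hoeffding's inequality shows that $C_0x$ has weight at most $2r$ with probability at most $e^{-r}$. Since $2^re^{-r}<1$, we can fix $C_0$ so that $C_0x$ has weight greater than $2r$ for every $x\ne0$.

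Let $C$ be block diagonal with $p$ copies of $C_0$. Apply Lemma 2.6 with
$$\Lambda=(C\mid C),\qquad t=r,\qquad D\equiv1,\qquad W=1.$$
Here $m=2rp$, $B=8rp$, $t_b\le2r$ and $\Delta\ge2r$. Thus $K\le52r^2p$, there are at most $66r^2p$ locations, and we may take $\delta=4^{-r^2}$.

We now show that the decoy has no small automaton. Since $C$ is injective, $\Lambda y=0$ holds exactly when $y=(x,x)$ for some $x\in\{0,1\}^{rp}$. Fix a load. Let $u_x$ be this load followed by the bits $x$, and let $v_x$ be the unique word with $u_xv_x\in L_*$. The first $rp$ pairs of letters in $v_x$ encode $x$ by being equal or unequal, so the pattern of $v_x$ determines $x$.

Let $\ell_0=K+2m+Bt$ be the common length of all words in $L_h$ and $L_*$. Suppose $H$ has size less than $2^{rp}$ and agrees with $L_*$ on all words of length $\ell_0$. For each $x$, choose an accepting run on $u_xv_x$, and let $q_x$ be its state after $u_x$. There are $x\ne x'$ and a renaming $\pi$ with $\pi q_x=q_{x'}$. Then $H$ accepts $u_{x'}\,\pi v_x$, so $\pi v_x=v_{x'}$. Comparing patterns gives $x=x'$, a contradiction.

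Let $w_H$ be a shortest word on which $H$ and $L_*$ differ. We have shown that $|w_H|\le\ell_0$. Both $L_h$ and $L_*$ reject all words shorter than $\ell_0$. So whenever $w_H$ is a counterexample for $L_h$, it is a shortest one. The teacher returns $w_H$ in that case, and any shortest counterexample otherwise. Lemma 2.5 finishes the proof. ∎

All counterexamples in the simulated run have length at most $n$. Allowing the learner's resources to grow polynomially with the longest counterexample seen so far therefore does not help. Nor does a limited supply of memorability queries.

**Corollary 2.7.** *For every $\varepsilon>0$, no polynomial-time learner with nominal automata as hypotheses learns list automata using at most $n^{1-\varepsilon}$ memorability queries.*

*Proof.* Take $J$ copies of the target above, with $p=1$ and independent secrets. A word enters copy $i\le J$ by starting with exactly $i$ repetitions of a value, which is then forgotten. This takes $n=O(Jr^2)$ locations. Choose $J$ to be a large enough fixed power of $r$ that $n^{1-\varepsilon}<J$ for large $r$.

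Run the simulation of Lemma 2.5, starting with the decoy in every copy. When a memorability query enters a copy, reveal that copy's secret, answer truthfully, and use the true language for that copy from then on. Memorability queries that enter no copy have answers independent of the secrets.

Some copy always remains unrevealed. The preceding proof, applied to that copy, supplies a counterexample of length at most $n$ to every hypothesis of size less than $2^r$. Each word in the simulation is chosen independently of the secrets not yet revealed, so it is answered incorrectly with probability at most $4^{-r^2}$. Thus $\mathrm{poly}(r)$ steps succeed with probability tending to zero. ∎

We next remove the restriction on hypotheses. A *polynomial-time predictor* has membership queries and labeled examples from an arbitrary distribution on words of length at most $n$. With probability at least $9/10$, it must output an efficiently evaluable hypothesis with error at most $1/10$. A polynomial-time exact learner with efficiently evaluable hypotheses yields such a predictor [2].

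**Theorem 2.8.** *Suppose there is a pseudorandom function family $F_s:\{0,1\}^\lambda\to\{0,1\}$ in which every $F_s$ has a branching program of size $\mathrm{poly}(\lambda)$. Then list automata have no polynomial-time predictor.*

The assumption holds for pseudorandom functions in $\mathrm{NC}^1$, which exist under the decisional Diffie–Hellman assumption [15]. The device of repeating the input comes from [12, 16], and the plan of making membership queries useless comes from [4]. Here the passwords carry out that plan.

*Proof.* Let $P\ge2$ be a polynomial bound on the program size. Split $y$ into $P$ blocks $x^1,\dots,x^P$ of $\lambda$ bits each, and put
$$\Lambda y=(x^1+x^2,\dots,x^{P-1}+x^P),\qquad t=\lambda.$$
The state of $D$ is a node of the program for $F_s$. It advances whenever it reads a copy of the variable tested at that node. Each block advances it at least once until it reaches an output node, so $D(x,\dots,x)=F_s(x)$. Lemma 2.6 gives targets of polynomial size with $\delta\le2^{-\lambda}$.

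Let $w_x$ have load $1,\dots,K$, bits $(x,\dots,x)$ and the corresponding password. This word is computable without $h$ or $s$, and $L_h(w_x)=F_s(x)$. Moreover, $L_*(w)$ is computable for any $w$ with at most one call to $F_s$: check the format, check that $\Lambda y=0$, check the password, and evaluate $F_s(x^1)$.

Given an oracle $f$, run the predictor within its time bound on examples $(w_x,f(x))$ with $x$ uniform. Answer membership queries by the procedure just described, with $f$ in place of $F_s$. Finally draw a new $x$, and accept if the hypothesis outputs $f(x)$ on $w_x$ within its evaluation time bound.

Let $T=\mathrm{poly}(\lambda)$ bound the number of examples and queries. If $f=F_s$, the simulation agrees with a real run on $L_h$ except with probability $T2^{-\lambda}$ over $h$. We therefore accept with probability at least $0.81-T2^{-\lambda}$. If $f$ is uniformly random, we accept with probability at most $1/2+T2^{-\lambda}$. This contradicts pseudorandomness. ∎

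## 3 Lower Bounds for Ordered Data

We now turn to values that can be compared by size, such as timestamps.

**Definition 3.1 (ordered list automaton).** For ordered data, renamings are the increasing bijections of $\mathbb Q$, and a pattern records the outcomes of all comparisons. The standard order is increasing order. The type of $c$ over a list $R$ is the entry it equals or the gap it lies in, including the two unbounded gaps. The list $R+c$ is $R\cup\{c\}$, sorted. The rest of Definitions 2.1–2.3 is unchanged.

Again, two finite sequences differ by a renaming exactly when they have the same pattern. Ordered list automata are precisely the deterministic nominal automata over $(\mathbb Q,<)$ [8].

All results of Section 2 carry over. We require the load to be increasing, after which the automaton only tests equality with entries at known positions. The proofs are otherwise identical. The next theorem shows that order makes learning harder still.

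**Theorem 3.2.** *Consider learners that succeed with probability at least $1/2$ on ordered list automata with $n$ locations and $k$ registers.*

*(a) If $k\ge2$ and $n\ge42k$, then hypotheses of size at most $n$ force at least $\frac12\lfloor n/(42k)\rfloor^{k-1}$ queries.*

*(b) For every $1\le\gamma<2$, there is $c>0$ such that, for all sufficiently large $k$ and all $n\ge8^k$, hypotheses of size at most $\gamma^kn$ force at least $n^{ck}$ queries.*

The reason is that one register suffices to check that a long sequence is increasing. This forces the learner to supply many distinct values, and every other register can hide one of them.

*Proof.* Put $\kappa=k-1$. Let $S_1,\dots,S_s$, with $s\ge2$, be distinct subsets of $\{1,\dots,\kappa\}$ such that for all $i,j$,
$$S_j\subseteq S_i\quad\text{or}\quad|S_j\setminus S_i|\ge d.$$
Set $M=\lfloor n/(21sk)\rfloor$ and $\ell=n-7skM\ge2n/3$, and assume $M\ge1$. We first prove that hypotheses of size less than $s\ell$ force at least $M^d/2$ queries. We then choose the sets.

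*The targets.* Draw $h$ uniformly from $\{1,\dots,M\}^\kappa$. The language $L_h$ consists of the words
$$z^i\;a_{1,1}\cdots a_{1,M}\cdots a_{\kappa,1}\cdots a_{\kappa,M}\;y^{\ell+1}\;\#\;y^j\;\#\;(c_b)_{b\in S_j}.$$
Here $1\le i,j\le s$, exponents denote repetition, and $z<a_{1,1}<\dots<a_{\kappa,M}<y$. Each $\#$ stands for an arbitrary value above $y$. The password entries, listed by increasing $b$, are
$$c_b=\begin{cases}a_{b,1},&b\in S_i,\\ a_{b,h_b},&b\notin S_i.\end{cases}$$

The automaton first counts $i$, using $s$ locations. It then reads the values $a_{b,\cdot}$ using $s\kappa M$ locations, storing the latest value and those $c_b$ that it has seen. On the first $y$ it stores $(c_1,\dots,c_\kappa,y)$ and forgets $i$. The run $y^{\ell+1}$ therefore takes only $\ell+1$ locations in total. The first $\#$ takes one location, counting $j$ takes $s$, and the remainder takes at most $s(\kappa+1)$. With the initial location and the sink, the total is at most
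$$\ell+4+s(\kappa M+\kappa+3)\le\ell+7skM=n.$$
At most $k$ values are stored at any time.

*The decoy.* Let $L_*$ consist of the words above with $S_j\subseteq S_i$. It does not depend on $h$. Membership of any other word in $L_h$ prescribes at least $d$ coordinates of $h$. Thus we may take $\delta=M^{-d}$.

Fix the values $z$, $a_{b,\cdot}$, $y$ and $\#$. For $1\le i\le s$ and $1\le e\le\ell$, put
$$u_{i,e}=z^i\,a_{1,1}\cdots a_{\kappa,M}\,y^e,\qquad v_{i,e}=y^{\ell+1-e}\,\#\,y^i\,\#\,(a_{b,1})_{b\in S_i}.$$
Each $u_{i,e}v_{i,e}$ belongs to $L_*$. Suppose $H$ agrees with $L_*$ on all words of length at most $2n$. Choose an accepting run for each of these words, and let $q_{i,e}$ be its state after $u_{i,e}$.

If $\pi q_{i,e}=q_{i',e'}$, then $u_{i',e'}\,\pi v_{i,e}\in L_*$. The first run of $y$ must have length $\ell+1$, which forces $\pi y=y$ and $e=e'$. The second run has length $i$, which forces $S_i\subseteq S_{i'}$. Using $\pi^{-1}$ gives the reverse inclusion, so $i=i'$. Hence $H$ has size at least $s\ell$. Every smaller hypothesis differs from $L_*$ on a word of length at most $2n$, and Lemma 2.5 gives the bound $M^d/2$.

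*The sets.* For (a), take $S_1=\varnothing$ and $S_2=\{1,\dots,\kappa\}$. Then $d=k-1$ and $s\ell\ge4n/3>n$.

For (b), let $H_2$ be the binary entropy, and choose $0<\eta<1/4$ with $2^{1-H_2(2\eta)}>\gamma$. Greedily select sets of size $\lfloor\kappa/2\rfloor$ at pairwise Hamming distance greater than $2\eta\kappa$. Each selection excludes at most $2^{H_2(2\eta)\kappa}$ sets. For large $k$ we obtain
$$s\ge\frac{2^{(1-H_2(2\eta))\kappa}}{\kappa+1}\ge2\gamma^k,$$
so $s\ell>\gamma^kn$. The sets have equal size, so we may take $d=\eta\kappa$. Finally $s\le2^k\le n^{1/3}$, which gives $M\ge\sqrt n$ for large $k$. The number of queries is at least $\frac12n^{\eta(k-1)/2}$, which proves (b). ∎

## 4 Matching Upper Bounds

We finish by showing that the bounds above have the right form. The learners in this section are deterministic, and only their queries are counted.

**Theorem 4.1.** *Let $1\le k\le n$. List automata with $n$ locations and $k$ registers can be learned with*
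$$O\big(XN^2\cdot|\Sigma|\,nk(k+\log n)\big)$$
*queries, using list automata with $N$ locations and $k$ registers as hypotheses, in each of the following cases.*

*(a) The data are unordered, $N=n$ and $X=4^k$.*

*(b) The data are ordered, $N=n$ and $X=(2en/k)^k$.*

*(c) The data are of either kind, $N=2^kn$ and $X=1$.*

We use the certificate method of [10, 11], which Zhou [19] applied to unordered nominal automata. A target may store values that the majority of the candidate languages regards as not memorable, and the certificate must exclude every way of exploiting them. With unordered data we can reuse a pool of $k+1$ values, so there are only $2^{O(k)}$ ways. With $2^kn$ locations, the pigeonhole principle removes the need to consider them at all.

*Proof.* Let $g$ be an invariant language that no list automaton with $N$ locations and $k$ registers recognizes. We construct a *certificate*: a set of $O(XN^2)$ words such that no possible target agrees with $g$ on all of them. We then derive the learner.

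*Supports.* Write $g_u=\{v:uv\in g\}$. A finite set $S$ *supports* $g_u$ if every renaming that fixes $S$ pointwise preserves $g_u$. For both kinds of data, the intersection of two finite supports is again a support [8]. Since $V(u)$ is a support, there is a least one, $S(u)$, and it consists exactly of the values memorable for $g$. We list it in standard order. The least support of $\pi g_u$ is $\pi S(u)$. Also, $S(u)\cup\{c\}$ supports $g_{u(\sigma,c)}$, so $S(u(\sigma,c))$ is a sublist of $S(u)+c$.

Each $a\in S(u)$ has two *witness words* $uv$ and $u\,\pi v$, as in Definition 2.3. A list automaton that agrees with $g$ on both must have $a\in R(u)$. Otherwise $\pi$ would fix its configuration after $u$, and it would give the two words the same answer.

*Representatives.* Write $u\sim u'$ if some renaming $\pi$ maps the list $S(u)$ to the list $S(u')$ and satisfies $\pi g_u=g_{u'}$. This is an equivalence relation. Because $S(u)$ is a support, every renaming between the two lists then has the same property.

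Suppose $u\sim u'$, and $c,c'$ have the same type over $S(u),S(u')$ respectively. Choose $\pi$ so that also $\pi c=c'$. Then $\pi g_{u(\sigma,c)}=g_{u'(\sigma,c')}$ and $\pi(S(u)+c)=S(u')+c'$. Consequently $u(\sigma,c)\sim u'(\sigma,c')$, and the two new supports occupy the same positions in these lists.

Start with the empty word, and repeatedly add a one-letter extension of a collected word that lies in a new class. Stop when there are $N+1$ words or when some word has more than $k$ memorable values. For unordered data, use only the values $1,\dots,k+1$. They realize every type over a list of at most $k$ of them.

The process cannot get stuck earlier. If it did, the preceding observation would define a list automaton on the collected classes whose configuration after $w$ is the class of $w$ with the list $S(w)$. That automaton would recognize $g$ within the bounds $N,k$.

If some word has more than $k$ memorable values, the witnesses for $k+1$ of them form a certificate. Otherwise we have pairwise inequivalent words $u_0,\dots,u_N$ of length at most $N$, whose supports $S_i=S(u_i)$ have size at most $k$.

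*The certificate.* Include the witnesses for every element of every $S_i$. Next, for each $i<j$, consider the pairs of lists $A,A'$, each in standard order, with
$$S_i\subseteq A\subseteq V(u_i),\qquad S_j\subseteq A'\subseteq V(u_j),\qquad |A|=|A'|,$$
$$|A\setminus S_i|+|A'\setminus S_j|\le k.$$
In case (c), consider only the pair $(S_i,S_j)$, if it qualifies. A pair is determined by its added values. Thus there are at most $2^{2k+2}$ pairs in case (a), and at most $\sum_{d\le k}\binom{2n}{d}\le(2en/k)^k$ in case (b).

Call a word $v$ *clear* for $(u,A)$ if every value $c\in V(v)\setminus A$ satisfies the following condition.

- For unordered data, $c\notin V(u)$.
- For ordered data, $c$ exceeds all values of $V(u)$ in its gap of $A$.

Any word can be made clear by a renaming that fixes $A$ pointwise.

For a pair $A,A'$ under consideration, let $\pi$ map the list $A$ to the list $A'$. If $\pi g_{u_i}=g_{u_j}$, then $\pi$ maps the sublist $S_i$ to the sublist $S_j$, contradicting $u_i\not\sim u_j$. Hence $g(u_iv)\ne g(u_j\,\pi v)$ for some $v$. Rename $v$ into a word $v_1$ that is clear for $(u_i,A)$, fixing $A$. Rename $\pi v$ into a word $v_2$ that is clear for $(u_j,A')$, fixing $A'$. Since $A$ and $A'$ are supports,
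$$g(u_iv_1)\ne g(u_jv_2).\tag{1}$$
Moreover, $(A,v_1)$ and $(A',v_2)$ have the same pattern and labels. Add both words in (1) to the certificate. Its total size is $O(kN+XN^2)=O(XN^2)$.

*Correctness of the certificate.* Suppose a target agrees with $g$ on all these words. The witnesses give $S_i\subseteq R(u_i)$ for every $i$. Let $I_i\subseteq\{1,\dots,k\}$ be the set of positions that $S_i$ occupies in $R(u_i)$. There are $i<j$ such that $u_i$ and $u_j$ reach the same location. In case (c) we have $2^kn+1$ words, so we can also require $I_i=I_j$.

Let $A$ and $A'$ be the sublists of $R(u_i)$ and $R(u_j)$ at the positions $I_i\cup I_j$. Then
$$|A\setminus S_i|+|A'\setminus S_j|=|I_i\triangle I_j|\le k,$$
so this pair was considered. Its words $v_1,v_2$ are clear. The pattern of $(R(u_i),v_1)$ is therefore determined by the pattern of $(A,v_1)$, the arity of the location, and the positions of $A$. The same holds for $(R(u_j),v_2)$, so the two patterns coincide. The target thus gives the same answer on $u_iv_1$ and $u_jv_2$, contradicting (1).

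*The learner.* A target has at most $n|\Sigma|(2k+1)$ transitions, each with at most $n2^{k+1}$ possible outcomes. Including arities and accepting locations, the logarithm of the number of targets is $O(|\Sigma|nk(k+\log n))$.

Maintain the set of targets consistent with all answers so far. Let $g$ be their pointwise majority, with ties broken towards $0$. This language is invariant. If an allowed hypothesis recognizes $g$, ask an equivalence query. Otherwise ask membership queries on a certificate for $g$. Unless the learner succeeds, it finds a word on which the true language differs from $g$. This eliminates at least half of the remaining targets, and the stated bound follows. ∎

For unordered data, Theorems 2.4 and 4.1(a) show that the optimal dependence on the registers is $2^{\Theta(k)}$. For ordered data and fixed $k\ge2$ and $\Sigma$, proper learning takes between $\Omega(n^{k-1})$ and $O(n^{k+3}\log n)$ queries. Theorems 3.2(b) and 4.1(c) place the threshold for $f(k)\,\mathrm{poly}(n)$ queries exactly at $\gamma=2$. We have not determined the base of the exponential for unordered data, or the additive constant in the exponent for ordered data.

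## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 1990.

[4] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 1995.

[5] M. Balachander, E. Filiot and R. Gentilini. Passive learning of regular data languages in polynomial time and data. *CONCUR*, 2024.

[6] M. Balachander, E. Filiot, R. Gentilini and N. Tzevelekos. Register automata with permutations. *MFCS*, 2025.

[7] M. Benedikt, C. Ley and G. Puppis. What you must remember when processing data words. *AMW*, 2010.

[8] M. Bojańczyk, B. Klin and S. Lasota. Automata theory in nominal sets. *Logical Methods in Computer Science*, 2014.

[9] S. Dierl, P. Fiterau-Brostean, F. Howar, B. Jonsson, K. Sagonas and F. Tåquist. Scalable tree-based register automata learning. *TACAS*, 2024.

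[10] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[11] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 1996.

[12] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 1994.

[13] Y. Li, Q. Tang and D.-D. Yen. Learning canonical register automata over ordered data domains. Preprint. Cited from memory; no proof here depends on it.

[14] J. Moerman, M. Sammartino, A. Silva, B. Klin and M. Szynwelski. Learning nominal automata. *POPL*, 2017.

[15] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 2004.

[16] L. Pitt and M. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 1990.

[18] M. Zhang. On lexical invariance on multisets and graphs. arXiv:2409.14179, 2024.

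[19] K. Zhou. Query learning bounds for advice and nominal automata. arXiv:2409.10822, 2024.
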